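\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mdframed}
\usepackage{tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Pmin}{\mathcal{P}_{\min}}
\newcommand{\ov}{\overline{v}}

\title{Approximate Inheritance of Convexity\\ for the $\Pmin$-Restricted Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $\Pmin$-restricted game on a weighted graph, each coalition loses its
lightest edges and splits into connected parts. Skoda proved that a connected
graph on which convexity is inherited has at most three different edge-weights.
We determine how many weights become possible if the restriction of every
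zero-normalized convex game only has to be within a factor $\lambda\geq1$ of a
convex game. The maximum is exactly $\binom{\lfloor\lambda\rfloor+2}{2}$.
Unanimity games suffice to test this property when $\lambda<2$, but not when
$\lambda=2$. Moreover, for some $c>0$, the best factor for a graph with $n$
vertices cannot be approximated within $2^{cn}$ in polynomial time unless
$\mathrm{P}=\mathrm{NP}$, even with two edge-weights.
\end{abstract}

\section{Introduction}

Let $N$ be a set of $n$ players. A cooperative game $(N,v)$ gives a real worth
$v(A)$ to each coalition $A\subseteq N$, with $v(\emptyset)=0$. It is convex if
the marginal contribution of a player never decreases as the coalition grows.
When the players are the vertices of a graph, \citet{Myerson} lets each
coalition collect the total worth of its connected components.
\citet{NB} showed that this operation preserves convexity exactly when every
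cycle induces a complete subgraph. For a weighted graph $G=(N,E,w)$,
\citet{GS} proposed a finer partition. One removes the edges of minimum weight
from the subgraph induced by $A$, and $\Pmin(A)$ is the set of components that
remain. The $\Pmin$-restricted game is
\begin{equation}
\ov(A)=\sum_{F\in\Pmin(A)}v(F),\qquad A\subseteq N.
\end{equation}
As usual for this model, the initial games $v$ are zero-normalized, that is,
singletons have worth $0$.

\citet{SkodaPmin} characterized the connected weighted graphs on which $\ov$ is
convex for every convex game $v$. Three conclusions stand out. Such a graph has
at most three different edge-weights. It is enough to test unanimity games, as
already shown by \citet{SkodaGeneral}. Finally, these graphs are recognized in
$O(n^2)$ time. The first conclusion is a severe limitation, and two ways around
it have been studied. One may require the convexity inequalities only for
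connected coalitions, which gives $\mathcal F$-convexity
\citep{GS,SkodaF,SkodaComplexity}. One may also change the game, and remove the
lightest edges separately in each component of a coalition \citep{SkodaTilde}.
Both allow arbitrarily many weights. These results decide whether a property
is inherited. They do not say how far from convex $\ov$ can be when it is not.

Here we keep the game $\ov$ and all coalitions, and we relax the conclusion by
a factor. Let $\rho(G)$ be the smallest $\lambda\geq1$ such that, for every
zero-normalized convex game $v$, some convex game $g$ satisfies
\begin{equation}
\ov(A)\leq g(A)\leq\lambda\,\ov(A),\qquad A\subseteq N.
\end{equation}
Thus convexity can always be restored by paying each coalition a subsidy of at
most $\rho(G)-1$ times its worth. We call $\rho(G)$ the \emph{relative cost of
convexity} of $G$. It is modelled on the relative cost of stability, which
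measures the subsidy needed to make the core non-empty \citep{Bachrach}, and
which was bounded for Myerson's model by \citet{Meir} and \citet{BLV}. The same
pointwise notion of approximation was used by \citet{Devanur} to compare
classes of submodular functions. Convexity is inherited if and only if
$\rho(G)=1$. To our knowledge, larger values have not been considered.

Our main result (Theorem~\ref{thmSharp}) is that, for every $k\geq2$,
\begin{equation}\label{eqMain}
\min\{\rho(G)\mid G\text{ has exactly }k\text{ different edge-weights}\}
=\left\lceil\frac{\sqrt{8k+1}-3}{2}\right\rceil .
\end{equation}
Hence no constant factor removes the limitation on the weights. The factors
$1,2,3,4,\ldots$ allow exactly $3,6,10,15,\ldots$ weights, and the upper bounds
hold whatever the number of players. We obtain them by associating a skew
Bollob\'as system of set pairs with the restricted unanimity games. For the
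factor $1$ this gives a short proof of Skoda's bound, with no analysis of stars,
paths or cycles.

We then examine the two other conclusions. Let $\rho_U(G)$ be defined like
$\rho(G)$ with unanimity games only. If $\rho_U(G)<2$, then $\rho(G)=1$, so
Skoda's results hold unchanged for every factor below $2$. This threshold is
exact: we give a graph on six vertices with $\rho_U(G)=2$ and
$\rho(G)\geq5/2$. We also give graphs with $\rho_U(G)$ arbitrarily large and
$\rho(G)\geq\rho_U(G)^{3/2}/6$ (Theorem~\ref{thmUnanimity}). As for
recognition, $\rho(G)$ always lies between $1$ and $2^n$. Unless
$\mathrm P=\mathrm{NP}$, no polynomial-time algorithm separates
$\rho(G)\leq2^{n^\varepsilon}$ from $\rho(G)\geq2^{n^{1-\varepsilon}}$ for a
fixed $\varepsilon\in(0,1/2)$, and none approximates $\rho(G)$ within $2^{cn}$
for a suitable constant $c>0$ (Theorem~\ref{thmHard}). This holds for connected
graphs with two edge-weights on which $\mathcal F$-convexity is inherited.

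Section~\ref{secPrelim} fixes the notation and collects the tools used to bound
$\rho$. Section~\ref{secNecessary} derives a necessary condition for
approximate inheritance, and from it the lower bound in~\eqref{eqMain}.
Section~\ref{secGraphs} contains the constructions and ends with the
complexity results.

\section{Preliminary definitions and results}\label{secPrelim}

All graphs are finite and simple, and weighted graphs $G=(N,E,w)$ have $n\geq3$
vertices. An edge is regarded as a set of two vertices. We write $G_A$ for the
subgraph induced by $A$, and we call $A$ connected if $G_A$ is connected. We
set $t^+=\max(t,0)$.

A game $f$ on $N$ is \emph{monotone} if $f(A)\leq f(B)$ whenever
$A\subseteq B$. A monotone game is non-negative. The game is
\emph{superadditive} if $f(A\cup B)\geq f(A)+f(B)$ for disjoint $A$ and $B$. It
is \emph{convex} if
\begin{equation}\label{eqConvex}
f(A\cup B)+f(A\cap B)\geq f(A)+f(B)
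\end{equation}
for all $A,B\subseteq N$. We use two standard equivalent forms. The first is
that, for each $i$, the marginal contribution
$\Delta_if(A)=f(A\cup\{i\})-f(A)$ is non-decreasing on the subsets of
$N\setminus\{i\}$. The second is that \eqref{eqConvex} holds whenever
$|A\setminus B|=|B\setminus A|=1$. The game is \emph{$\mathcal F$-convex} if
\eqref{eqConvex} holds whenever $A$, $B$ and $A\cap B$ are non-empty and
connected. We say that $\mathcal F$-convexity is inherited on $G$ if $\ov$ is
$\mathcal F$-convex for every zero-normalized, superadditive and
$\mathcal F$-convex game $v$.

Convex games are superadditive, and zero-normalized superadditive games are
monotone. If $v$ is zero-normalized and superadditive, then so is $\ov$
\citep{GS}. In particular $\ov$ is then monotone. Moreover, $\ov(A)=0$ when
$|A|\leq2$, since $\Pmin(A)$ then consists of singletons.

For $\emptyset\neq S\subseteq N$, the \emph{unanimity game} $u_S$ has worth $1$
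on the supersets of $S$ and $0$ elsewhere. It is convex, and it is
zero-normalized if $|S|\geq2$. We have $\overline{u_S}(A)=1$ if $S$ is contained
in a block of $\Pmin(A)$, and $\overline{u_S}(A)=0$ otherwise. In the first case
we call $A$ \emph{winning} for $S$. A superset of a winning coalition is
winning. Following \citet{SkodaGeneral}, we also use the zero-normalized convex
games
\[
v_S(A)=(|A\cap S|-1)^+ .
\]

We will need the following result, which is also recalled as Theorem~6 in
\citep{SkodaPmin}.

\begin{theorem}[\citealp{SkodaGeneral}]\label{thmSkoda}
Let $G$ be a weighted graph. If $\overline{u_S}$ is convex for every non-empty
$S\subseteq N$, then $\ov$ is convex for every zero-normalized convex game $v$.
\end{theorem}

Let $f$ be a monotone game and $\lambda\geq1$. A
\emph{$\lambda$-approximation} of $f$ is a convex game $g$ with
$f\leq g\leq\lambda f$. Let $\rho(f)$ be the smallest $\lambda$ for which one
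exists. This is the value of a linear program, so it is attained when it is
finite. In particular, $\rho(f)=1$ if and only if $f$ is convex. We set
\[
\rho(G)=\sup_v\rho(\ov),\qquad
\rho_U(G)=\max_{|S|\geq2}\rho(\overline{u_S}),
\]
where $v$ ranges over the zero-normalized convex games on $N$.

\begin{proposition}\label{propTrivial}
Every weighted graph satisfies $1\leq\rho_U(G)\leq\rho(G)\leq2^{n-3}$.
\end{proposition}

\begin{proof}
Only the last inequality needs a proof. Let $v$ be zero-normalized and convex,
and set $g(A)=2^{|A|-3}\,\ov(A)$. If $|A\setminus B|=|B\setminus A|=1$, then
the monotonicity of $\ov$ gives $g(A\cup B)\geq2\max(g(A),g(B))$. As $g\geq0$,
the game $g$ is convex. As $\ov$ vanishes on coalitions of size at most $2$, we
have $\ov\leq g\leq2^{n-3}\,\ov$.
\end{proof}

The first two lemmas below, both elementary, provide our upper bounds. The
third provides our lower bounds.

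\begin{lemma}\label{lemProduct}
The product of two monotone convex games is monotone and convex.
\end{lemma}

\begin{proof}
For $i\notin A$ we have
\[
\Delta_i(fg)(A)=f(A\cup\{i\})\,\Delta_ig(A)+g(A)\,\Delta_if(A).
\]
The four factors on the right are non-negative and non-decreasing in $A$.
\end{proof}

\begin{lemma}\label{lemMax}
If $f$ is the pointwise maximum of $p\geq1$ monotone convex games, then
$\rho(f)\leq p$. In particular, if there are at most $p$ minimal winning
coalitions for $S$, then $\rho(\overline{u_S})\leq p$.
\end{lemma}

\begin{proof}
The sum of the $p$ games is a $p$-approximation of $f$. The game
$\overline{u_S}$ is either zero, or the maximum of the games $u_W$ over the
minimal winning coalitions $W$.
\end{proof}

\begin{lemma}\label{lemLower}
Let $g$ be a $\lambda$-approximation of a monotone game $f$, and let $B$ and $X$
be disjoint coalitions. For each $x\in X$, let $L_x\subseteq B$ satisfy
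$f(L_x)=0$. Then
\begin{equation}
g(B\cup X)\geq g(B)+\sum_{x\in X}g(L_x\cup\{x\}).
\end{equation}
\end{lemma}

\begin{proof}
We have $g(L_x)=0$. Let us add the elements of $X$ to $B$ one at a time. When
$x$ is added, the current coalition contains $L_x$. By convexity, $g$ increases
by at least $\Delta_xg(L_x)=g(L_x\cup\{x\})$.
\end{proof}

\section{Approximate inheritance of convexity}\label{secNecessary}

We first observe that a factor smaller than $2$ admits no new graph.

\begin{proposition}\label{propGap}
If $\rho_U(G)<2$, then $\rho(G)=1$.
\end{proposition}

\begin{proof}
Let $|S|\geq2$ and let $g$ be a $\lambda$-approximation of $\overline{u_S}$ with
$\lambda<2$. If $A$ and $B$ were distinct minimal winning coalitions, then
$A\cap B$ would not be winning, and we would get
\[
\lambda\geq g(A\cup B)\geq g(A)+g(B)-g(A\cap B)\geq2.
\]
Hence $\overline{u_S}$ is zero or a unanimity game, and it is convex. If
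$|S|=1$, then $\overline{u_S}=u_S$ is convex as well. Theorem~\ref{thmSkoda}
gives the result.
\end{proof}

For an arbitrary factor we use the following condition, in which $a$ is a
positive integer.

\medskip
\begin{mdframed}
\textbf{Covering Condition of order $a$.}
\itshape
For every edge $e$, there is a set $Z_e\subseteq N\setminus e$ with
$|Z_e|\leq a$ that meets every edge of weight strictly smaller than $w(e)$.
\end{mdframed}

\begin{proposition}\label{propCover}
Every weighted graph $G$ satisfies the Covering Condition of order
$\lfloor\rho_U(G)\rfloor$.
\end{proposition}

\begin{proof}
Let $e$ be an edge and $f=\overline{u_e}$. As $|e|=2$, we have $f(e)=0$. Let
$L$ be an inclusion-maximal coalition with $e\subseteq L$ and $f(L)=0$, and set
$Z_e=N\setminus L$.

If $G_L$ contained an edge lighter than $e$, then $e$ would not be removed from
$G_L$, and we would have $f(L)=1$. Hence $Z_e$ meets every edge lighter
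than~$e$.

By maximality, $f(L\cup\{z\})=1$ for all $z\in Z_e$. Let $g$ be a
$\rho_U(G)$-approximation of $f$. Lemma~\ref{lemLower}, with $B=L$, $X=Z_e$ and
$L_z=L$ for all $z$, gives
\[
|Z_e|\leq\sum_{z\in Z_e}g(L\cup\{z\})\leq g(N)\leq\rho_U(G).\qedhere
\]
\end{proof}

The next lemma is the case of pairs in the skew version of an inequality of
\citet{Bollobas}. That version is due to \citet{Frankl} and \citet{Kalai},
following \citet{Lovasz}. For completeness we give a proof, which is the
resultant argument of \citet{Blokhuis}.

\begin{lemma}\label{lemBollobas}
Let $e_1,\ldots,e_k$ be subsets of $N$ of size $2$, and let $Z_1,\ldots,Z_k$ be
subsets of $N$ of size at most $a$. Let us assume $e_j\cap Z_j=\emptyset$ for
all $j$, and $e_i\cap Z_j\neq\emptyset$ for all $i<j$. Then
$k\leq\binom{a+2}{2}$.
\end{lemma}

\begin{proof}
We identify $N$ with a set of real numbers. For $e_i=\{x_i,y_i\}$ let
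$p_i=(x_i+y_i,\,x_iy_i)$, and let
\[
Q_j(s,t)=\prod_{z\in Z_j}(z^2-sz+t).
\]
Then $Q_j(p_i)=\prod_{z\in Z_j}(z-x_i)(z-y_i)$, which is zero for $i<j$ and
non-zero for $i=j$. If $\sum_jc_jQ_j=0$, evaluating successively at
$p_1,p_2,\ldots,p_k$ gives $c_1=c_2=\cdots=c_k=0$. Thus $Q_1,\ldots,Q_k$ are
linearly independent polynomials in two variables of degree at most $a$. The
space of such polynomials has dimension $\binom{a+2}{2}$.
\end{proof}

\begin{theorem}\label{thmWeights}
Let $G$ be a weighted graph, connected or not, with $k$ different edge-weights.
Then
\begin{equation}
k\leq\binom{\lfloor\rho_U(G)\rfloor+2}{2}
\leq\binom{\lfloor\rho(G)\rfloor+2}{2}.
\end{equation}
\end{theorem}

\begin{proof}
Let us choose edges with $w(e_1)<\cdots<w(e_k)$. The sets $Z_j=Z_{e_j}$ given by
Proposition~\ref{propCover} satisfy the assumptions of Lemma~\ref{lemBollobas}
with $a=\lfloor\rho_U(G)\rfloor$.
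\end{proof}

For $\rho_U(G)=1$ we recover the bound $k\leq3$ of
\citet[Proposition~13]{SkodaPmin}.

\begin{remark}
The proof uses little about the approximating games. Let $e$, $f$, $L$ and $Z_e$
be as in the proof of Proposition~\ref{propCover}.
\begin{enumerate}
\item Suppose that $f\leq g\leq\lambda f$ and that $g$ is only \emph{exact}:
every coalition receives exactly its worth in some core allocation. Take a core
allocation $x$ of $g$ with $x(L)=g(L)=0$. Then $x_z\geq1$ for all $z\in Z_e$, so
again $|Z_e|\leq g(N)\leq\lambda$. Hence approximation by exact games allows no
more weights than approximation by convex games.
\item Suppose that $g$ is convex and that
$f-\varepsilon\leq g\leq\lambda f+\varepsilon$ with $0\leq\varepsilon<1/2$. Then
$\Delta_zg(L)\geq1-2\varepsilon$ for all $z\in Z_e$, and
$g(N)-g(L)\leq\lambda+2\varepsilon$. Hence
$|Z_e|\leq(\lambda+2\varepsilon)/(1-2\varepsilon)$, and the number of weights
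stays bounded when such an additive error is allowed.
\end{enumerate}
\end{remark}

\section{Graphs with small and large cost of convexity}\label{secGraphs}

We first show that Theorem~\ref{thmWeights} is attained for every number of
weights. We then turn to the test by unanimity games and to recognition.

\subsection{Graphs with many edge-weights}

\begin{theorem}\label{thmSharp}
Let $k\geq2$ and $a=\lceil(\sqrt{8k+1}-3)/2\rceil$. Then
\begin{enumerate}
\item Every weighted graph $G$ with $k$ different edge-weights satisfies
$\rho(G)\geq\rho_U(G)\geq a$.
\item There is a complete weighted graph $G$ on $a+2$ vertices with exactly $k$
different edge-weights and $\rho(G)=\rho_U(G)=a$.
\end{enumerate}
Consequently, for every real $\lambda\geq1$, the largest number of different
edge-weights in a graph with $\rho(G)\leq\lambda$ is
$\binom{\lfloor\lambda\rfloor+2}{2}$.
\end{theorem}

\begin{proof}
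The number $a$ is the smallest non-negative integer with
$k\leq\binom{a+2}{2}$. The first statement therefore follows from
Theorem~\ref{thmWeights}. For the second, it suffices to obtain
$\rho(G)\leq a$.

If $a=1$, then $k\in\{2,3\}$, and any triangle with $k$ different weights has
$\rho(G)=1$ by Proposition~\ref{propTrivial}.

Let us now assume $a\geq2$. We set $n=a+2$ and $N=\{1,\ldots,n\}$. Then
\[
n\leq\binom{a+1}{2}+1\leq k\leq\binom n2 .
\]
Grouping the pairs $\{x,y\}$ by the value of $x+y$ modulo $n$ partitions the
edges of the complete graph into at most $n$ matchings. By splitting classes, we
obtain a partition into exactly $k$ non-empty matchings. We give weight $j$ to
the edges of the $j$-th matching.

Let $|A|\geq3$. The edges removed from $G_A$ form a matching. If $\{x,y\}$ is
removed and $z$ is a third vertex of $A$, then $\{x,z\}$ and $\{y,z\}$ remain.
Hence $\Pmin(A)=\{A\}$. For a zero-normalized convex game $v$, we thus have
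$\ov(A)=v(A)$ if $|A|\geq3$, and $\ov(A)=0$ otherwise. Let us set
\[
g(A)=(|A|-2)^+\,v(A).
\]
This game is convex by Lemma~\ref{lemProduct}, and
$\ov\leq g\leq(n-2)\ov=a\ov$. Hence $\rho(G)\leq a$.

The last assertion follows from Theorem~\ref{thmWeights} and from the second
statement with $k=\binom{\lfloor\lambda\rfloor+2}{2}$.
\end{proof}

\subsection{Graphs on which unanimity games do not suffice}

By Proposition~\ref{propGap}, the conditions $\rho_U(G)\leq\lambda$ and
$\rho(G)\leq\lambda$ are equivalent for $1\leq\lambda<2$. We now show that the
equivalence fails at $\lambda=2$, and that the ratio $\rho(G)/\rho_U(G)$ is
unbounded.

\begin{theorem}\label{thmUnanimity}
The following graphs exist.
\begin{enumerate}
\item A connected graph $G$ with six vertices and three edge-weights such that
$\rho_U(G)=2$ and $\rho(G)\geq5/2$.
\item For every integer $m\geq3$, a connected graph $G$ with two edge-weights
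such that $m^2\leq\rho_U(G)\leq2m^2$ and $\rho(G)\geq m^3/2$. In particular,
$\rho(G)\geq\rho_U(G)^{3/2}/6$.
\end{enumerate}
\end{theorem}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.3,
vx/.style={circle,draw,inner sep=2pt,font=\small},
wt/.style={fill=white,inner sep=1.5pt,font=\scriptsize}]
\node[vx] (n5) at (-1.5,0) {$5$};
\node[vx] (n1) at (0,0) {$1$};
\node[vx] (n2) at (2,0) {$2$};
\node[vx] (n6) at (3.5,0) {$6$};
\node[vx] (n3) at (0,1.6) {$3$};
\node[vx] (n4) at (2,1.6) {$4$};
\draw (n5)--node[wt]{$\sigma_1$}(n1);
\draw (n1)--node[wt]{$\sigma_1$}(n2);
\draw (n2)--node[wt]{$\sigma_1$}(n6);
\draw (n1)--node[wt]{$\sigma_2$}(n3);
\draw (n2)--node[wt]{$\sigma_2$}(n4);
\draw (n1)--node[wt,pos=.25]{$\sigma_2$}(n4);
\draw (n2)--node[wt,pos=.25]{$\sigma_2$}(n3);
\draw (n3)--node[wt]{$\sigma_3$}(n4);
\end{tikzpicture}
\caption{A graph with $\rho_U(G)=2$ and $\rho(G)\geq5/2$, where
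$\sigma_1<\sigma_2<\sigma_3$.}
\label{figSix}
\end{figure}

\begin{proof}
1. Let $G$ be the graph of Figure~\ref{figSix}, with
$\sigma_1<\sigma_2<\sigma_3$. The edges $\{1,5\}$, $\{1,2\}$, $\{2,6\}$ have
weight $\sigma_1$. The four edges between $\{1,2\}$ and $\{3,4\}$ have weight
$\sigma_2$. The edge $\{3,4\}$ has weight $\sigma_3$.

Let $|S|\geq2$. Edges of weight $\sigma_1$ are removed in every coalition, so no
coalition is winning for $S$ if $S$ contains $5$ or $6$. For
$S\subseteq\{1,2,3,4\}$ there are five cases.
\begin{itemize}
\item $S=\{1,2\}$. A superset of $S$ keeps exactly its edges of weights
$\sigma_2$ and $\sigma_3$. It is winning if and only if it contains $3$ or $4$.
\item $S\supsetneq\{1,2\}$. Then $S$ itself is winning.
\item $1\in S$ and $2\notin S$. A winning coalition must keep an edge of weight
$\sigma_2$ at vertex $1$. It therefore contains an edge of weight $\sigma_1$,
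and so contains $2$ or $5$. Both $S\cup\{2\}$ and $S\cup\{5\}$ are winning.
\item $2\in S$ and $1\notin S$. By symmetry, the minimal winning coalitions are
$S\cup\{1\}$ and $S\cup\{6\}$.
\item $S=\{3,4\}$. A winning coalition must contain an edge other than $S$, and
so contains $1$ or $2$. Both $S\cup\{1\}$ and $S\cup\{2\}$ are winning.
\end{itemize}
There are at most two minimal winning coalitions in each case. Hence
$\rho_U(G)\leq2$ by Lemma~\ref{lemMax}.

Let us now take $B=\{1,2,3\}$ and $v=v_B$. We have $\ov(B)=\ov(N)=2$ and
\[
\ov(\{1,2,4\})=\ov(\{1,3,5\})=\ov(\{2,3,6\})=1,
\]
while $\ov$ vanishes on pairs. Let $g$ be a $\lambda$-approximation of $\ov$. We
apply Lemma~\ref{lemLower} with $X=\{4,5,6\}$, $L_4=\{1,2\}$, $L_5=\{1,3\}$ and
$L_6=\{2,3\}$. It gives $2\lambda\geq g(N)\geq2+3$. Hence $\rho(G)\geq5/2$, and
Proposition~\ref{propGap} then forces $\rho_U(G)=2$.

\medskip\noindent
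2. We start from a complete graph on a set $K$ of $m$ vertices, with all edges
of weight $2$. For each pair $p\subseteq K$, we add a vertex $c_p$ and a set
$Y_p$ of $m^2$ further vertices. We join $c_p$ by edges of weight $1$ to all
vertices of $(K\setminus p)\cup Y_p$. The graph is connected since $m\geq3$. For
every zero-normalized game $v$,
\begin{equation}\label{eqClique}
\ov(A)=
\begin{cases}
v(A\cap K)&\text{if $G_A$ has an edge of weight $1$,}\\
0&\text{otherwise.}
\end{cases}
\end{equation}

Let $|S|\geq2$. If $S\not\subseteq K$, then $\overline{u_S}=0$. Every edge of
weight $1$ contains some vertex $c_q$. If $S\subseteq K$ and $|S|\geq3$, then
every $c_q$ has a neighbor in $S$, so the minimal winning coalitions are the
$\binom m2$ sets $S\cup\{c_q\}$. If $S$ is a pair $p\subseteq K$, they are the
sets $p\cup\{c_q\}$ with $q\neq p$, and the sets $p\cup\{c_p,y\}$ with
$y\in(K\setminus p)\cup Y_p$. By Lemma~\ref{lemMax},
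\[
\rho_U(G)\leq\binom m2-1+(m-2)+m^2\leq2m^2 .
\]

For $y\in Y_p$, let $L_y=p\cup\{c_p\}$. By \eqref{eqClique}, we have
$\ov(L_y)=0$ and $\ov(L_y\cup\{y\})=v(p)$. Lemma~\ref{lemLower} with $v=u_p$,
$X=Y_p$ and $B=N\setminus X$ gives $\rho_U(G)\geq m^2$. Finally, let us take
$v=v_K$, $X=\bigcup_pY_p$ and $B=N\setminus X$. For a $\lambda$-approximation
$g$ of $\ov$, the same lemma gives
\[
\lambda(m-1)=\lambda\,\ov(N)\geq g(N)\geq m^2\binom m2 .
\]
Hence $\rho(G)\geq m^3/2\geq(2m^2)^{3/2}/6$.
\end{proof}

\begin{remark}
We do not know whether $\rho(G)$ is bounded by some function of $\rho_U(G)$.
\end{remark}

\subsection{Graphs with two edge-weights and one minimum weight edge}

Few edge-weights are necessary for a small cost, but far from sufficient. We now
construct graphs with two weights whose cost is governed by the independence
number of an arbitrary graph.

Let $H$ be an unweighted graph with vertex set $V$, where $|V|=h\geq1$. We
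denote by $\alpha(H)$ the largest size of an independent set of $H$. For an
integer $M\geq2$, the weighted graph $G(H,M)$ is defined as follows.
\begin{itemize}
\item Its vertices are those of $V$, two vertices $r$ and $r'$, and a set $X_u$
of $M$ new vertices for each $u\in V$.
\item Its edges of weight $2$ are the edges of $H$, and the edges $\{u,x\}$ and
$\{x,r\}$ for all $u\in V$ and $x\in X_u$.
\item Its only other edge is $\{r,r'\}$, of weight $1$.
\end{itemize}
This graph is connected and has $n=(M+1)h+2$ vertices. If
$\{r,r'\}\not\subseteq A$, then $\Pmin(A)$ consists of singletons. If
$\{r,r'\}\subseteq A$, then it consists of $\{r'\}$ and of the connected
components of $A\setminus\{r'\}$.

\begin{lemma}\label{lemF}
$\mathcal F$-convexity is inherited on $G(H,M)$.
\end{lemma}

\begin{proof}
Let $v$ be zero-normalized, superadditive and $\mathcal F$-convex. Let $A$, $B$
and $A\cap B$ be non-empty and connected. If $A$ or $B$ does not contain
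$\{r,r'\}$, then $\ov(A)=0$ or $\ov(B)=0$, and \eqref{eqConvex} holds for $\ov$
by monotonicity. Otherwise, let $C$ be any of $A$, $B$, $A\cap B$, $A\cup B$.
As $r'$ has degree $1$, the set $C\setminus\{r'\}$ is non-empty and connected,
and $\ov(C)=v(C\setminus\{r'\})$. Then \eqref{eqConvex} for $\ov$ follows from
the $\mathcal F$-convexity of $v$.
\end{proof}

\begin{theorem}\label{thmIndependent}
Let $G=G(H,M)$ and $s=\alpha(H)$. Then
\begin{equation}\label{eqSandwich}
M^s\leq\rho_U(G)\leq\rho(G)\leq\min\bigl(n^{2s},\,3^hM^s\bigr).
\end{equation}
\end{theorem}

\begin{proof}
We start with the lower bound. Let $I$ be an independent set of $H$ of size $s$,
and let us write $X^1,\ldots,X^s$ for the sets $X_u$ with $u\in I$. We set
$S=I\cup\{r\}$, $R=S\cup\{r'\}$ and $f=\overline{u_S}$. Let
$Y\subseteq X^1\cup\cdots\cup X^s$. As $I$ is independent, the neighbors of
$u\in I$ in $R\cup Y$ are the vertices of $Y\cap X_u$, and these are adjacent to
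$r$. Hence $f(R\cup Y)=1$ if and only if $Y$ meets every $X^j$.

Let $g$ be a $\lambda$-approximation of $f$. We show by induction on
$j\in\{0,\ldots,s\}$ that, for every choice of $x_l\in X^l$ with $l>j$,
\begin{equation}\label{eqInduction}
g\bigl(R\cup X^1\cup\cdots\cup X^j\cup\{x_{j+1},\ldots,x_s\}\bigr)\geq M^j .
\end{equation}
For $j=0$ this follows from $g\geq f$. For $j\geq1$, the coalition
\[
B=R\cup X^1\cup\cdots\cup X^{j-1}\cup\{x_{j+1},\ldots,x_s\}
\]
misses $X^j$, so $f(B)=0$. By induction, $g(B\cup\{x\})\geq M^{j-1}$ for all
$x\in X^j$. Lemma~\ref{lemLower} with $X=X^j$ and $L_x=B$ gives
\eqref{eqInduction}. As $g\leq\lambda f\leq\lambda$, the case $j=s$ yields
$\lambda\geq M^s$.

\medskip
We now prove the upper bound. Let $\mathcal T$ be the family of the sets
$T\subseteq N\setminus\{r'\}$ such that
\begin{enumerate}
\item[(a)] $r\in T$ and $|T\setminus\{r\}|\leq2s$,
\item[(b)] $T$ meets at most $s$ of the sets $X_u$,
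\item[(c)] if $T$ meets $X_u$, then $u\in T$ and $|T\cap X_u|=1$.
\end{enumerate}
By (a), we have $|\mathcal T|\leq n^{2s}$. By (c), each $u\in V$ is in one of
three states: outside $T$, in $T$ with $T\cap X_u=\emptyset$, or in $T$ with
$|T\cap X_u|=1$. Once the states are fixed, (b) leaves at most $M^s$ choices for
$T$. Hence $|\mathcal T|\leq3^hM^s$.

Let $v$ be a zero-normalized convex game. By Lemma~\ref{lemMax}, it suffices to
write $\ov$ as the maximum of monotone convex games $f_T$ indexed by
$T\in\mathcal T$.

We say that a set \emph{dominates} a vertex if it contains this vertex or one of
its neighbors. Let $T\in\mathcal T$, and let $T_1,\ldots,T_p$ be its connected
components. Let $B_i$ be the set of vertices of $N\setminus\{r'\}$ dominated by
$T_i$ and by no other $T_j$. The sets $B_i$ are disjoint, and
$T_i\subseteq B_i$. We define
\[
f_T(A)=u_{T\cup\{r'\}}(A)\sum_{i=1}^pv(A\cap B_i).
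\]
Each game $A\mapsto v(A\cap B_i)$ is monotone and convex. By
Lemma~\ref{lemProduct}, so is $f_T$. The next two claims complete the proof.

\begin{claim}
For all $T\in\mathcal T$ and $A\subseteq N$, we have $f_T(A)\leq\ov(A)$.
\end{claim}

We can assume $T\cup\{r'\}\subseteq A$, since otherwise $f_T(A)=0$. Then
$\{r,r'\}\subseteq A$. The set $A\cap B_i$ contains the connected set $T_i$,
which dominates all its vertices. Hence $A\cap B_i$ is a connected subset of
$A\setminus\{r'\}$, and it lies in a block of $\Pmin(A)$. The sets $A\cap B_i$
are disjoint, and $v$ is superadditive and monotone. The claim follows by
summing over the blocks.

\begin{claim}
For every $A\subseteq N$, there is $T\in\mathcal T$ with $f_T(A)=\ov(A)$.
\end{claim}

If $\{r,r'\}\not\subseteq A$, then both sides vanish for $T=\{r\}$. Let us
assume $\{r,r'\}\subseteq A$. We call a component $D$ of $H_{A\cap V}$
\emph{attached} if $A$ meets $X_u$ for some $u\in D$. The component of
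$A\setminus\{r'\}$ containing $r$ consists of $r$, of the vertices of $A$ lying
in the sets $X_u$, and of the attached components. The other components of
$A\setminus\{r'\}$ are the components $D$ that are not attached.

If $D$ is attached, we choose $u_D\in D$ and $x_D\in A\cap X_{u_D}$. Otherwise,
we choose any $u_D\in D$. We now build a connected set $D'\subseteq D$ that
contains $u_D$ and dominates $D$, by the greedy argument of \citet{DM}. We start
with $D'=J_D=\{u_D\}$. As long as $D'$ does not dominate $D$, some vertex
$y\in D$ is at distance exactly $2$ from $D'$ in the connected graph $H_D$. We
add $y$ to $J_D$. We add to $D'$ both $y$ and the middle vertex of a path of
length $2$ from $y$ to $D'$ in $H_D$. Throughout, $D'$ is connected, $J_D$ is an
independent subset of $D'$, and $|D'|=2|J_D|-1$.

Let $T$ consist of $r$, of all the final sets $D'$, and of the vertices $x_D$ of
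the attached components. The union of the sets $J_D$ is independent in $H$.
Hence
\[
|T\setminus\{r\}|\leq\sum_D2|J_D|\leq2s,
\]
and there are at most $s$ components $D$. This gives (a) and (b), and (c) holds
by construction. Thus $T\in\mathcal T$, and $T\cup\{r'\}\subseteq A$.

Let $C_1,\ldots,C_p$ be the components of $A\setminus\{r'\}$. Each set
$T\cap C_i$ is non-empty, connected, and dominates $C_i$. No edge joins two
different sets $C_i$. Hence the components of $T$ are the sets $T_i=T\cap C_i$,
and $A\cap B_i=C_i$. As $v(\{r'\})=0$, we get
$f_T(A)=\sum_iv(C_i)=\ov(A)$.
\end{proof}

\begin{remark}
Taking $H$ without edges and $M=4$ gives $\rho(G)\geq4^{(n-2)/5}$ for
$n=5h+2$. Hence the exponential bound of Proposition~\ref{propTrivial} can only
be improved in its base, even for graphs with two weights on which
$\mathcal F$-convexity is inherited.
\end{remark}

\subsection{Complexity analysis}

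By Proposition~\ref{propGap}, the recognition algorithm of \citet{SkodaPmin}
decides in $O(n^2)$ time whether a connected weighted graph satisfies
$\rho(G)<2$. We show that it cannot be extended to give even a rough estimate of
$\rho(G)$. We use two known results on the independence number.

\begin{theorem}\label{thmKnownHard}
Let us assume $\mathrm P\neq\mathrm{NP}$, and let $h$ denote the number of
vertices of the input graph $H$.
\begin{enumerate}
\item \citep{Hastad,Zuckerman}. For every fixed $\eta\in(0,1/2)$, no
polynomial-time algorithm distinguishes $\alpha(H)\leq h^\eta$ from
$\alpha(H)\geq h^{1-\eta}$.
\item \citep{ALMSS}. There is a constant $\beta\in(0,1/3)$ such that no
polynomial-time algorithm distinguishes $\alpha(H)\leq\beta h$ from
$\alpha(H)\geq h/3$.
\end{enumerate}
\end{theorem}

The first statement is a gap form of the hardness of approximating $\alpha(H)$
within $h^{1-\eta}$. Indeed, a distinguishing algorithm would give such an
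approximation, by returning $1$ or $h^\eta$ according to its answer. The second
follows from the gap for MAX-3SAT by the usual reduction, which has three
vertices per clause and makes $\alpha(H)$ equal to the largest number of
simultaneously satisfiable clauses.

\begin{theorem}\label{thmHard}
Let us assume $\mathrm P\neq\mathrm{NP}$. Then
\begin{enumerate}
\item For every fixed $\varepsilon\in(0,1/2)$, no polynomial-time algorithm
distinguishes $\rho(G)\leq2^{n^\varepsilon}$ from
$\rho(G)\geq2^{n^{1-\varepsilon}}$.
\item There is a constant $c>0$ such that no polynomial-time algorithm always
returns a number $d$ with $\rho(G)\leq d\leq2^{cn}\rho(G)$.
\end{enumerate}
Both statements hold for connected graphs with edge-weights $1$ and $2$, with a
single edge of weight $1$, on which $\mathcal F$-convexity is inherited. Both
also hold with $\rho_U$ in place of $\rho$.
\end{theorem}

\begin{proof}
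We use the graphs $G=G(H,M)$ with $M$ constant. They are built in polynomial
time, and they belong to the stated class by Lemma~\ref{lemF}. We only use
\eqref{eqSandwich}, which applies to $\rho$ and to $\rho_U$.

\medskip\noindent
1. Let $M=2$, so that $n=3h+2$, and let $\eta=\varepsilon/2$. If
$\alpha(H)\leq h^\eta$, then $\log_2\rho(G)\leq2h^\eta\log_2n$. If
$\alpha(H)\geq h^{1-\eta}$, then $\log_2\rho(G)\geq h^{1-\eta}$. For all $h$
above a constant depending on $\varepsilon$, we have
\[
2h^\eta\log_2n\leq n^\varepsilon
\qquad\text{and}\qquad
h^{1-\eta}\geq n^{1-\varepsilon}.
\]
Smaller graphs $H$ can be treated by enumeration. A distinguishing algorithm for
$\rho$ would therefore contradict the first statement of
Theorem~\ref{thmKnownHard}.

\medskip\noindent
2. Let us choose an integer $M$ with $M^{1/3-\beta}\geq6$, and let
$c=1/(M+4)$. As $n\leq(M+3)h$, we have $cn<h$. Let $d$ satisfy
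$\rho(G)\leq d\leq2^{cn}\rho(G)$. If $\alpha(H)\geq h/3$, then $d\geq M^{h/3}$.
If $\alpha(H)\leq\beta h$, then
\[
d<2^h\,3^hM^{\beta h}\leq M^{h/3}.
\]
Comparing $d^3$ with $M^h$ separates the two cases. Computing $d$ in polynomial
time would therefore contradict the second statement of
Theorem~\ref{thmKnownHard}.
\end{proof}

\begin{remark}
By Proposition~\ref{propTrivial}, the answer $d=2^{n-3}$ is always within a
factor $2^{n}$ of $\rho(G)$. The second statement of Theorem~\ref{thmHard} is
thus optimal up to the value of $c$. The theorem does not settle the complexity
of deciding $\rho(G)\leq\lambda$ for a fixed $\lambda\geq2$, which we leave
open.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Arora et~al.(1998)]{ALMSS}
Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. (1998).
Proof verification and the hardness of approximation problems.
\emph{Journal of the ACM}, 45:501--555.

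\bibitem[Bachrach et~al.(2018)]{Bachrach}
Bachrach, Y., Elkind, E., Malizia, E., Meir, R., Pasechnik, D.,
Rosenschein, J.~S., Rothe, J., and Zuckerman, M. (2018).
Bounds on the cost of stabilizing a cooperative game.
\emph{Journal of Artificial Intelligence Research}, 63:987--1023.

\bibitem[Blokhuis(1990)]{Blokhuis}
Blokhuis, A. (1990).
Solution of an extremal problem for sets using resultants of polynomials.
\emph{Combinatorica}, 10:393--396.

\bibitem[Bollob\'as(1965)]{Bollobas}
Bollob\'as, B. (1965).
On generalized graphs.
\emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 16:447--452.

\bibitem[Bousquet et~al.(2015)]{BLV}
Bousquet, N., Li, Z., and Vetta, A. (2015).
Coalition games on interaction graphs: a horticultural perspective.
arXiv:1502.07713.

\bibitem[Devanur et~al.(2013)]{Devanur}
Devanur, N.~R., Dughmi, S., Schwartz, R., Sharma, A., and Singh, M. (2013).
On the approximation of submodular functions.
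arXiv:1304.4948.

\bibitem[Duchet and Meyniel(1982)]{DM}
Duchet, P. and Meyniel, H. (1982).
On Hadwiger's number and the stability number.
\emph{Annals of Discrete Mathematics}, 13:71--73.

\bibitem[Frankl(1982)]{Frankl}
Frankl, P. (1982).
An extremal problem for two families of sets.
\emph{European Journal of Combinatorics}, 3:125--127.

\bibitem[Grabisch and Skoda(2012)]{GS}
Grabisch, M. and Skoda, A. (2012).
Games induced by the partitioning of a graph.
\emph{Annals of Operations Research}, 201:229--249.

\bibitem[H{\aa}stad(1999)]{Hastad}
H{\aa}stad, J. (1999).
Clique is hard to approximate within $n^{1-\varepsilon}$.
\emph{Acta Mathematica}, 182:105--142.

\bibitem[Kalai(1984)]{Kalai}
Kalai, G. (1984).
Intersection patterns of convex sets.
\emph{Israel Journal of Mathematics}, 48:161--174.

\bibitem[Lov\'asz(1977)]{Lovasz}
Lov\'asz, L. (1977).
Flats in matroids and geometric graphs.
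In \emph{Combinatorial Surveys}, pages 45--86. Academic Press.

\bibitem[Meir et~al.(2013)]{Meir}
Meir, R., Zick, Y., Elkind, E., and Rosenschein, J.~S. (2013).
Bounding the cost of stability in games over interaction networks.
In \emph{Proceedings of the 27th AAAI Conference on Artificial Intelligence}.

\bibitem[Myerson(1977)]{Myerson}
Myerson, R.~B. (1977).
Graphs and cooperation in games.
\emph{Mathematics of Operations Research}, 2:225--229.

\bibitem[Skoda(2017a)]{SkodaGeneral}
Skoda, A. (2017a).
Inheritance of convexity for partition restricted games.
\emph{Discrete Optimization}, 25:6--27.

\bibitem[Skoda(2017b)]{SkodaPmin}
Skoda, A. (2017b).
Inheritance of convexity for the $\Pmin$-restricted game.
arXiv:1708.02675.

\bibitem[Skoda(2019)]{SkodaF}
Skoda, A. (2019).
Convexity of graph-restricted games induced by minimum partitions.
\emph{RAIRO Operations Research}, 53:841--866.

\bibitem[Skoda(2020a)]{SkodaComplexity}
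Skoda, A. (2020a).
Complexity of inheritance of $\mathcal F$-convexity for restricted games induced
by minimum partitions.
\emph{RAIRO Operations Research}, 54:143--161.

\bibitem[Skoda(2020b)]{SkodaTilde}
Skoda, A. (2020b).
Inheritance of convexity for the $\tilde{\mathcal P}_{\min}$-restricted game.
arXiv:2008.08410.

\bibitem[van~den Nouweland and Borm(1991)]{NB}
van~den Nouweland, A. and Borm, P. (1991).
On the convexity of communication games.
\emph{International Journal of Game Theory}, 19:421--430.

\bibitem[Zuckerman(2007)]{Zuckerman}
Zuckerman, D. (2007).
Linear degree extractors and the inapproximability of Max Clique and Chromatic
Number.
\emph{Theory of Computing}, 3:103--128.

\end{thebibliography}
\end{document}
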